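# Sparse Conjoint Analysis From Few Gaussian Profiles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A choice-based conjoint questionnaire asks $N$ questions about a pool of $J$ product profiles. We determine how the size of the pool limits the estimation of a $\kappa$-sparse unit vector of partworths in $\mathbb R^p$. The profiles are standard Gaussian, the responses carry Gaussian errors of level at most $\sigma\le1$, and up to $\kappa_o$ responses are reversed by an adversary. Suppose that $\kappa\ge3$, that $J\ge\max\{2\kappa,\log p\}$, and that the questionnaire is balanced, i.e., all profiles are shown about equally often. Up to constants that depend only on the confidence level, the minimax error is the smaller of one and**
$$\Big(\frac{ep}{\kappa}\Big)^{\kappa/(J-\kappa)}\Big(\sqrt{\frac{\sigma h}{N}}+\frac{h+\kappa_o}{N}\Big),\qquad h=\min\Big\{J,\ \kappa\log\frac{ep}{\kappa}\Big\}.$$
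**The rate does not depend on which pairs are compared, and no fixed unbalanced questionnaire improves on it. Reusing profiles therefore costs only a constant factor when $J\ge\kappa\log(ep/\kappa)$. Below this level estimation remains possible: if $p$ is polynomial in $\kappa$ and there are no outliers, $O(\kappa)$ profiles compared in all pairs suffice for consistency. The estimator uses exhaustive search.**

***Index Terms*—Conjoint analysis, pairwise comparisons, sparse, outliers, minimax rate, one-bit compressed sensing.**

## I. Introduction

A choice-based conjoint study has two budgets. The analyst prepares $J$ product profiles, and the respondent answers $N$ questions, each comparing two of them. A profile may be a prototype that is costly to make, whereas a pool of $J$ profiles supports up to $J(J-1)/2$ questions. It is therefore usual to show each profile many times.

Tsakonas, Jaldén, Sidiropoulos and Ottersten [1] model an answer as the sign of a noisy linear function of a profile difference, with sparse weights (the *partworths*) and sparse outliers. They obtain identifiability conditions, Cramér-Rao bounds, and a consistency result for maximum likelihood. Their model, and some of their experiments, draw the differences from a common pool. Their consistency argument treats the differences as independent samples, which amounts to preparing two new profiles for every question. This leaves a natural question: *what is lost by reusing profiles, and how few are enough?*

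With independent Gaussian differences the problem is one-bit compressed sensing, and its behavior is well understood. Up to logarithmic factors, quantization contributes an error $\kappa/N$ [2], and reversed answers contribute $\kappa_o/N$ [3], [4]. In the non-sparse case, noise of level $\sigma$ contributes $\sqrt{\sigma p/N}$ [5], [6].

Less is known when profiles are shared. The closest work is that of Kadıoğlu *et al.* [7], who treat Gaussian profiles without sparsity or outliers. They give an efficient estimator, valid for general link functions, that reaches accuracy $\epsilon$ with about $p/\epsilon^2$ profiles and $p^2/\epsilon^4$ comparisons. Yao, He and Gastpar [8] find sparse minimax rates for fixed designs and a fixed noise level. Their loss is the seminorm induced by the design, and their Euclidean bound assumes a restricted eigenvalue condition. When profiles have no features, the error is governed by the Laplacian spectrum of the comparison graph [9]. Reconstruction from a noiseless ranking of linear measurements is studied in [10]. For sparse *linear* regression from $n$ measurements, Verzelen [11] showed that the risk grows like $\exp\{C\kappa\log(p/\kappa)/n\}$ when $n$ is small, with $C$ determined up to a constant factor.

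*Contributions:* We find the minimax error, up to constants, jointly in $J$, $N$, $p$, $\kappa$, $\sigma$ and $\kappa_o$. The result covers Gaussian profiles and balanced questionnaires under the size conditions (2) below, and it has three consequences.

- Once $J\ge\kappa\log(ep/\kappa)$, every balanced questionnaire, connected or not, attains the rate of $N$ independent differences. For $\kappa=p$, $\sigma=1$ and no outliers, accuracy $\epsilon$ takes $O(p+\sqrt p/\epsilon)$ profiles and $O(p/\epsilon^2)$ comparisons. Both counts improve on [7] for Gaussian errors, at the price of exhaustive search.
- With fewer profiles, the effects of noise, quantization and outliers are all multiplied by one explicit factor, $(ep/\kappa)^{\kappa/(J-\kappa)}$.
- The familiar compressed sensing count $\kappa\log(p/\kappa)$ is not a lower bound on the number of profiles. For $p\approx\kappa^a$, $J\approx b\kappa$ with $b\ge2$, and all pairs compared without noise or outliers, consistent estimation is possible exactly when $b>a$.

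The main technical step is a bound on the probability that two partworth vectors predict nearly the same answers. It extracts one full factor from every profile, although the answers are strongly dependent.

Section II gives the model and the main theorem. Section III proves the separation bounds, and Section IV uses them to analyze an estimator. Section V proves the lower bound. Section VI derives the required number of profiles, and Section VII concludes.

## II. Questionnaire Modeling & Minimax Error

The profiles $\mathbf p_1,\dots,\mathbf p_J$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I_p)$ and form the rows of a matrix $\mathbf P$. A *questionnaire* is a simple graph on $\{1,\dots,J\}$ with $N\ge1$ edges, fixed before the profiles are drawn. It is *balanced* if every degree lies between $N/J$ and $4N/J$, that is, within a factor of two of the average. If question $i$ compares profiles $j$ and $k$, we put $\mathbf d_i=\mathbf p_j-\mathbf p_k$. As in [1], the answers are
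$$y_i=\operatorname{sign}\big(\mathbf d_i^{\mathrm T}\mathbf w+se_i+o_i\big),\qquad i=1,\dots,N, \tag{1}$$
where the $e_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathbf P$.

Rescaling does not change the answers, so we take $\mathbf w$ in the set $\mathcal W$ of unit vectors with at most $\kappa$ non-zero entries. The noise level $s$ is unknown, apart from a bound $0\le s\le\sigma$. At most $\kappa_o$ of the outliers $o_i$ are non-zero. They are chosen by a possibly randomized *outlier rule* that may depend on $\mathbf w$, $\mathbf P$ and the errors. An estimator sees $\mathbf P$ and $\mathbf y$. We assume throughout that
$$3\le\kappa\le p,\qquad J\ge\max\{2\kappa,\log p\},\qquad 0\le\sigma\le1. \tag{2}$$
Define
$$H=\kappa\log\frac{ep}{\kappa},\quad h=\min\{H,J\},\quad A=e^{H/(J-\kappa)},\quad \eta=\sqrt{\frac{\sigma h}{N}}+\frac{h+\kappa_o}{N}. \tag{3}$$

**Theorem 1:** *Assume (2) and fix $\delta\in(0,1)$. There are constants $c,C>0$, depending only on $\delta$, for which the following hold.*

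*(a) For every balanced questionnaire there is an estimator such that, for every $\mathbf w\in\mathcal W$, every $s\le\sigma$ and every outlier rule,*
$$\Pr\big[\|\hat{\mathbf w}-\mathbf w\|\le CA\eta\big]\ge1-\delta .$$

*(b) For every questionnaire, balanced or not, and every estimator, there are $\mathbf w\in\mathcal W$ and an outlier rule such that, with $s=\sigma$,*
$$\Pr\big[\|\hat{\mathbf w}-\mathbf w\|\ge c\min\{1,A\eta\}\big]\ge1-\delta .$$

The formula has a simple interpretation when $J<H$. The answers locate each of the $J$ utilities $\mathbf p_j^{\mathrm T}\mathbf w$ to a precision of about $\eta$. On a wrong support, $\kappa$ free amplitudes can fit $\kappa$ of the utilities. The other $J-\kappa$ must rule out about $e^H$ supports, and they do so at distance $t$ when $(t/\eta)^{J-\kappa}\ge e^H$.

*Remark 1:* Probabilities include the draw of the profiles, with $\mathbf w$ fixed beforehand. Part (a) covers the deterministic outliers of [1]. In part (b), the term involving $\kappa_o$ uses the freedom of the outliers to depend on the profiles and the errors.

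Below, $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The constants $c,C$ may change from line to line and depend at most on $\delta$.

## III. Separation of Candidates

In this section the questionnaire is balanced. A *candidate* is a pair $\theta=(\mathbf u,s)$ with $\|\mathbf u\|=1$ and $s\in[0,1]$. It predicts a positive answer to question $i$ with probability
$$q_i(\theta)=\Psi_s(\mathbf d_i^{\mathrm T}\mathbf u),$$
where $\Psi_s(x)=\Phi(x/s)$ and $\Psi_0(x)=1\{x>0\}$. For a second candidate $\theta'=(\mathbf v,s')$, put
$$D_i=|q_i(\theta)-q_i(\theta')|,\qquad D=\sum_iD_i,\qquad \Delta=\|\mathbf u-\mathbf v\|+|s-s'|.$$
We bound $\mathbb Ee^{-\lambda D}$ in two ways, one suited to nearby candidates and one to distant ones.

### A. Nearby Candidates

Call two distinct questions *adjacent* if they share a profile.

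**Lemma 1:** *There is an absolute constant $c_0\in(0,1]$ such that $c_0\Delta\le\mathbb ED_i\le\Delta$. If $i$ and $i'$ are adjacent, then $\mathbb ED_iD_{i'}\le\Delta^2$.*

*Proof:* Let $U_i=\mathbf d_i^{\mathrm T}\mathbf u+se_i$ and $U_i'=\mathbf d_i^{\mathrm T}\mathbf v+s'e_i$. Then
$$D_i=\Pr[\operatorname{sign}U_i\ne\operatorname{sign}U_i'\mid\mathbf P]. \tag{4}$$
Put $\varphi=\arctan(s/\sqrt2)$ and $\varphi'=\arctan(s'/\sqrt2)$. By (4), $\pi\,\mathbb ED_i$ is the angle between the unit vectors $(\mathbf u\cos\varphi,\sin\varphi)$ and $(\mathbf v\cos\varphi',\sin\varphi')$. Their squared distance is
$$\cos\varphi\cos\varphi'\,\|\mathbf u-\mathbf v\|^2+4\sin^2\frac{\varphi-\varphi'}{2}.$$
Here $\cos\varphi\cos\varphi'\ge2/3$ and $|s-s'|/3\le|\varphi-\varphi'|\le|s-s'|$. The distance thus lies between an absolute multiple of $\Delta$ and $\Delta$. The angle lies between the distance and $\pi/2$ times the distance, which proves the first claim.

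For the second claim we may assume $\Delta<1$. Let the two questions compare $j$ with $k$ and $j$ with $l$. The variables $a_k=\mathbf p_k^{\mathrm T}(\mathbf u+\mathbf v)/2$ and $a_l=\mathbf p_l^{\mathrm T}(\mathbf u+\mathbf v)/2$ have variance at least $3/4$, hence density at most $1/2$. They are independent of each other, of $\mathbf p_j$, of the errors, and of $\mathbf P(\mathbf u-\mathbf v)$.

The signs in (4) differ only if $|U_i+U_i'|\le|U_i-U_i'|$. Given the other variables just listed, this confines $a_k$ to an interval of length $|U_i-U_i'|$. The same holds for $i'$ and $a_l$. Hence
$$\mathbb ED_iD_{i'}\le\tfrac14\mathbb E\,|U_i-U_i'||U_{i'}-U_{i'}'|\le\tfrac14\big(2\|\mathbf u-\mathbf v\|^2+(s-s')^2\big)\le\Delta^2.\qquad\blacksquare$$

We use Janson's form of Suen's inequality [13, Thm. 2]. Let the indicators $I_i$ be indexed by the vertices of a graph. Suppose that any two disjoint subfamilies with no edge between them are independent. Then
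$$\Pr[\text{all }I_i=0]\le\exp(-\mu+\nu e^{2\omega}), \tag{5}$$
where $\mu=\sum_i\mathbb EI_i$, $\nu$ is the sum of $\mathbb EI_iI_{i'}$ over unordered adjacent pairs, and $\omega=\max_i\sum_{i'\sim i}\mathbb EI_{i'}$.

**Lemma 2:** *For $0<\lambda\le1$, we have $\mathbb Ee^{-\lambda D}\le\exp(-c\min\{\lambda\Delta N,J\})$.*

*Proof:* Given $\mathbf P$, let the $I_i$ be independent indicators with means $1-e^{-\lambda D_i}\in[\lambda D_i/2,\lambda D_i]$. The left side of (5) is then $\mathbb Ee^{-\lambda D}$, and adjacency of questions gives a valid graph. Each question is adjacent to at most $8N/J$ others. With $X=\lambda\Delta N/J$, Lemma 1 gives
$$\mu\ge c_0XJ/2,\qquad \nu\le4X^2J,\qquad\omega\le8X .$$
If $X\le c_0/48$, the exponent in (5) is at most $-c_0XJ/4$. If $X$ is larger, decrease $\lambda$ until $X=c_0/48$. This can only increase $\mathbb Ee^{-\lambda D}$. $\blacksquare$

### B. Distant Candidates

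Lemma 2 never gives more than $e^{-cJ}$, which is too weak for a union bound over $e^H$ supports when $J\ll H$. The next bound keeps improving as each profile is shown more often.

**Lemma 3:** *Fix $\theta=(\mathbf u,s)$ and $0<\lambda\le1$. There is an event $\Omega$, determined by $\mathbf{Pu}$, with $\Pr[\Omega]\ge1-\delta/4$, such that for every $\theta'=(\mathbf v,s')$ with $t=\|\mathbf u-\mathbf v\|>0$,*
$$\mathbb E\big[1_\Omega\,e^{-\lambda D}\big]\le\Big(\frac{CJ}{\lambda tN}\Big)^J. \tag{6}$$

*Proof:* We reveal the profiles one at a time and attach a weight to each.

*Step 1 (the order).* For an ordering of the profiles, let $n_j$ be the number of neighbors of $j$ that precede it. Under a uniformly random ordering, $1+n_j$ is uniform on $\{1,\dots,1+\deg j\}$. Thus $\mathbb E\log(1+n_j)\ge\log((1+\deg j)/e)$. This device is familiar from the counting of acyclic orientations [14]. We may therefore label the profiles so that
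$$\prod_j(1+n_j)\ge\Big(\frac N{eJ}\Big)^J. \tag{7}$$
Put $x_j=\mathbf p_j^{\mathrm T}\mathbf u$ and $x_j'=\mathbf p_j^{\mathrm T}\mathbf v$, and define the nondecreasing functions
$$F_j(x)=\sum_{k<j,\ k\sim j}\Psi_s(x-x_k),\qquad F_j^*(x)=\sum_{k<j,\ k\sim j}\Psi_{s'}(x-x'_k).$$
The orientation of a question does not affect $D_i$, almost surely. The triangle inequality therefore gives
$$D\ge\sum_j|F_j(x_j)-F^*_j(x_j')| . \tag{8}$$

*Step 2 (the weights).* Let $\Gamma_j(x)$ be the standard Gaussian measure of the level set of $\lfloor\lambda F_j\rfloor$ that contains $x$. Put $W_j(x)=\phi(x)/\Gamma_j(x)$, with $W_j=0$ on null level sets. The integral of $W_j$ over each level set is at most one. Hence, for every real $a$,
$$\int W_j(x)e^{-\lambda|F_j(x)-a|}dx\le1+2\sum_{l\ge0}e^{-l}\le5 . \tag{9}$$
We claim that
$$\mathbb E\big[W_j(x_j)e^{-\lambda|F_j(x_j)-F_j^*(x_j')|}\,\big|\,\mathbf p_1,\dots,\mathbf p_{j-1}\big]\le5/t. \tag{10}$$
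Let $\rho=\mathbf u^{\mathrm T}\mathbf v=1-t^2/2$. If $\rho\ge0$, condition also on $x_j'$. The conditional density of $x_j$ is at most $(2\pi(1-\rho^2))^{-1/2}\le1/t$, so (9) gives (10).

If $\rho<0$, condition instead on $x_j'-\rho x_j$, which is independent of $x_j$. Then $F_j^*(x_j')=f(x_j)$ for a nonincreasing function $f$. The closed intervals with endpoints $F_j(x)$ and $f(x)$ intersect pairwise, because $F_j$ is nondecreasing. They therefore share a point $a$, and $|F_j(x)-f(x)|\ge|F_j(x)-a|$ for all $x$. Since $\phi\le1/2\le1/t$, (9) again gives (10).

Combining (8) with (10) for $j=J,J-1,\dots,1$ yields
$$\mathbb E\Big[e^{-\lambda D}\prod_jW_j(x_j)\Big]\le(5/t)^J. \tag{11}$$

*Step 3 (the weights are typically large).* The weights depend on $\mathbf{Pu}$ only. Let $x,\tilde x$ be independent standard Gaussians, independent of $\mathbf P$. Two points in one level set satisfy $\lambda|F_j(x)-F_j(\tilde x)|<1$, so
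$$\mathbb E\Gamma_j(x_j)\le e\,\mathbb Ee^{-\lambda|F_j(x)-F_j(\tilde x)|}.$$
Given $x$ and $\tilde x$, the quantity $|F_j(x)-F_j(\tilde x)|$ is a sum of $n_j$ i.i.d. variables in $[0,1]$. Their mean is $|G(x)-G(\tilde x)|$, where $G(x)=\Phi(x/\sqrt{1+s^2})$. The density of $G(x)$ is at most $\sqrt2$. Thus, for $n_j\ge1$,
$$\mathbb E\Gamma_j(x_j)\le e\,\mathbb Ee^{-\lambda n_j|G(x)-G(\tilde x)|/2}\le\frac{4\sqrt2\,e}{\lambda n_j}\le\frac{16}{\lambda n_j}.$$
Since also $\Gamma_j\le1$, we have $\lambda(1+n_j)\mathbb E\Gamma_j(x_j)\le17$ for all $j$.

Put $Y_j=\lambda(1+n_j)/W_j(x_j)$. Hölder's inequality gives
$$\mathbb EY_j^{1/3}\le17^{1/3}\Big(\int\phi^{1/2}\Big)^{2/3}\le5 .$$
Let $\Omega$ be the event $J^{-1}\sum_jY_j^{1/3}\le20/\delta$. By Markov's inequality, $\Pr[\Omega]\ge1-\delta/4$. On $\Omega$, the arithmetic-geometric mean inequality gives $\prod_jY_j\le(20/\delta)^{3J}$. Together with (7), this shows that $\prod_jW_j(x_j)\ge(c\lambda N/J)^J$ on $\Omega$. Substituting into (11) proves (6). $\blacksquare$

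## IV. A Rate-Optimal Estimator

The estimator is a tournament in the sense of Birgé [15], built from Scheffé tests [16].

For each support of size $\kappa$, choose a maximal $\eta$-separated subset of its unit sphere, and let $\mathcal V$ be the union of these sets. Every point of $\mathcal W$ is within $\eta$ of $\mathcal V$. By a volume comparison and $\binom p\kappa\le e^H$,
$$\#\{\mathbf v\in\mathcal V:\|\mathbf v-\mathbf u\|\le2\tau\eta\}\le e^H(5\tau)^\kappa\qquad(\mathbf u\in\mathbb R^p,\ \tau\ge1). \tag{12}$$
Let $\mathcal S$ consist of the multiples of $\eta$ in $[0,\sigma]$. Note that $\#\mathcal S\le1+N\le J^2$.

For $\theta=(\mathbf u,s_0)$ and $\theta'=(\mathbf v,s')$ in $\mathcal V\times\mathcal S$, let $f_i\in\{-1,0,1\}$ be the sign of $q_i(\theta)-q_i(\theta')$. Define
$$T(\theta,\theta')=\sum_if_i\Big[\frac{1+y_i}2-\frac{q_i(\theta)+q_i(\theta')}2\Big],$$
$$R(\theta)=\max\{\|\mathbf u-\mathbf v\|:T(\theta,\theta')\le0\}.$$
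The estimate $\hat{\mathbf w}$ is the first component of a minimizer of $R$.

Since $T(\theta',\theta)=-T(\theta,\theta')$, any two candidates satisfy $\|\mathbf u-\mathbf v\|\le\max\{R(\theta),R(\theta')\}$. Consequently,
$$\|\hat{\mathbf w}-\mathbf u\|\le R(\theta)\quad\text{for every }\theta=(\mathbf u,s_0)\in\mathcal V\times\mathcal S. \tag{13}$$

*Proof of Theorem 1(a):* Fix $\theta=(\mathbf u,s_0)\in\mathcal V\times\mathcal S$ with $\|\mathbf u-\mathbf w\|\le\eta$ and $|s_0-s|\le\eta$. We treat the discretization error as additional outliers.

Let $y_i^0=\operatorname{sign}(\mathbf d_i^{\mathrm T}\mathbf u+s_0e_i)$. By (4) and Lemma 1, $\mathbf y^0$ differs from the outlier-free answers in at most $2N\eta$ places on average. Also $\kappa_o\le N\eta$. With probability at least $1-\delta/4$, therefore,
$$\#\{i:y_i\ne y_i^0\}\le9N\eta/\delta. \tag{14}$$
Next let $V=\sum_iq_i(\theta)(1-q_i(\theta))$. The density of $\mathbf d_i^{\mathrm T}\mathbf u$ is at most $1/(2\sqrt\pi)$, and $\int\Phi(x)\Phi(-x)dx=1/\sqrt\pi$. Hence $\mathbb EV\le N\sigma/(2\pi)$, and with probability at least $1-\delta/4$,
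$$V\le N\sigma/\delta. \tag{15}$$
Set $\lambda=\delta h/(2N\eta)\le1/2$. Let $\Omega^*$ be the intersection of (14), (15) and the event $\Omega$ of Lemma 3.

*One test.* On $\Omega^*$,
$$T(\theta,\theta')\ge\frac D2+Z-\frac{9N\eta}\delta,\qquad Z=\sum_if_i\Big[\frac{1+y_i^0}2-q_i(\theta)\Big].$$
Given $\mathbf P$, the terms of $Z$ are independent, centered and bounded by one. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E[e^{-2\lambda Z}\mid\mathbf P]\le e^{4\lambda^2V}$. Under (15) this is at most $e^h$, because $\eta^2\ge\sigma h/N$. On $\Omega^*$, the event $T\le0$ implies $9h-\lambda D-2\lambda Z\ge0$. Thus
$$\Pr[\Omega^*,\ T(\theta,\theta')\le0]\le e^{10h}\,\mathbb E[1_\Omega e^{-\lambda D}]. \tag{16}$$

*All noise levels.* Fix $\mathbf v$, and write $\|\mathbf u-\mathbf v\|=\tau\eta$ and $X=h\tau/J$. If $|s'-s_0|=l\eta$, then $\lambda\Delta N=\delta h(\tau+l)/2$. Lemma 2 bounds the sum of $\mathbb E[1_\Omega e^{-\lambda D}]$ over $s'\in\mathcal S$ by
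$$Ce^{-ch\tau}+J^2e^{-cJ}\le Ce^{-cJ\min\{X,1\}}.$$
Lemma 3 bounds the same sum by $J^2(C/X)^J\le(C_1/X)^J$, for some $C_1\ge1$. We use the first bound when $X\le2C_1$ and the second otherwise. In both cases the sum is at most $C(1+cX)^{-J}$.

Let $m=\min\{J,2H\}$, so that $m\ge2\kappa$ and $h\le m\le2h$. Since $(1+x/n)^n$ increases with $n$,
$$\sum_{s'\in\mathcal S}\mathbb E[1_\Omega e^{-\lambda D}]\le C\Big(1+\frac{ch\tau}{m}\Big)^{-m}\le\Big(\frac C\tau\Big)^m. \tag{17}$$

*All directions.* We have $e^H\le e^mA^{m-\kappa}$, as one checks separately for $m=J$ and $m=2H$. Let $\tau\ge A$, and consider the candidates with $\tau\eta<\|\mathbf u-\mathbf v\|\le2\tau\eta$. By (12), (16) and (17), the probability that $\Omega^*$ holds and $T(\theta,\theta')\le0$ for one of them is at most
$$e^{10h}e^H(5\tau)^\kappa(C/\tau)^m\le C^m(A/\tau)^{m-\kappa}\le(C^2A/\tau)^{m/2}.$$
The sum over $\tau=KA,2KA,4KA,\dots$ is at most $\delta/4$ if $K=K(\delta)$ is large enough. Hence $R(\theta)\le KA\eta$ with probability at least $1-\delta$. By (13), $\|\hat{\mathbf w}-\mathbf w\|\le(K+1)A\eta$ on this event. $\blacksquare$

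## V. Lower Bound

The questionnaire is now arbitrary. We first show that a sparse perturbation cannot be found from blurred utilities. We then show that the answers are little more informative than such utilities.

### A. Blurred Utilities

Define a prior $\Pi$ on unit vectors $\mathbf z$ as follows. The support is a uniformly random subset of $\{2,\dots,p\}$ of size $\kappa-1$. Given the support, $\mathbf z$ is uniform on the part of its unit sphere where all $\kappa-1$ entries are at least $1/(2\sqrt{\kappa-1})$.

Put $L=(\kappa-1)\log(p/\kappa)$. Appendix A shows that, for every $\mathbf z'$ in the support of $\Pi$ and $0<t\le1/4$,
$$\Pi\{\mathbf z:\|\mathbf z-\mathbf z'\|\le t\}\le C_0^\kappa\,t^{\kappa-2}e^{-(1-4t^2)L}, \tag{18}$$
with $C_0$ absolute. From (2) and (3) we also have
$$\max\{H-2J,\ \tfrac23(H-\kappa)\}\le L\le H,\qquad \frac HJ\le\log A\le\min\Big\{\frac{2H}J,\ 2J\Big\}. \tag{19}$$
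For $\beta\in(0,1]$ and $\gamma=\sqrt{1-\beta^2}$, define
$$\mathbf g=\gamma\mathbf{Pz}+\beta\boldsymbol\xi,$$
where $\mathbf z\sim\Pi$, $\mathbf P$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_J)$ are independent. The next lemma uses a second moment conditioned on the observations, as in [12]. The continuous amplitudes in $\Pi$ produce the exponent $J-\kappa$.

**Lemma 4:** *For every $B\ge1$ there are $K\ge1$ and $t_0\in(0,1/4]$, depending only on $B$, with the following property. For some $\beta\le\min\{1,K/A\}$, every randomized estimator based on $(\mathbf P,\mathbf g)$ satisfies*
$$\Pr\big[\|\hat{\mathbf z}-\mathbf z\|\le t_0/2\big]\le e^{-B-h/2}.$$

*Proof:* We will choose $K_1\ge1$, and then $B_1\ge\log(4K_1^2)$, both depending only on $B$.

*Case $H\ge B_1J$.* Take $\beta=K_1/A$. By (19), $A\ge4K_1^2$, so $\beta\le1/4$. Let $\mathbb E_0$ refer to the law under which $\mathbf g$ is standard Gaussian and independent of $\mathbf P$. Let $\Lambda_{\mathbf z}$ be the likelihood ratio of $(\mathbf P,\mathbf g)$ given $\mathbf z$ with respect to this law.

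For $\mathbf z,\mathbf z'$ in the support of $\Pi$, put $\varrho=\gamma^2\mathbf z^{\mathrm T}\mathbf z'\in[0,1)$. The $j$th factor of $\mathbb E_0[\Lambda_{\mathbf z}\Lambda_{\mathbf z'}\mid\mathbf g]$ is the standard bivariate Gaussian density with correlation $\varrho$, evaluated at $(g_j,g_j)$ and divided by $\phi(g_j)^2$. Since $1-\varrho\ge\max\{\beta^2,\|\mathbf z-\mathbf z'\|^2/2\}$,
$$\mathbb E_0[\Lambda_{\mathbf z}\Lambda_{\mathbf z'}\mid\mathbf g]=\frac{e^{\varrho\|\mathbf g\|^2/(1+\varrho)}}{(1-\varrho^2)^{J/2}}\le\frac{e^{\|\mathbf g\|^2/2}}{\max\{\beta,\|\mathbf z-\mathbf z'\|/\sqrt2\}^{J}}. \tag{20}$$
Let $\mathcal B$ be the ball of radius $1/8$ around $\hat{\mathbf z}$. Then $\Pr[\mathbf z\in\mathcal B]=\mathbb E_0\int_{\mathcal B}\Lambda_{\mathbf z}\,d\Pi$. The square of the inner integral is at most the integral of $\Lambda_{\mathbf z}\Lambda_{\mathbf z'}$ over all pairs at distance at most $1/4$. Apply the Cauchy-Schwarz inequality given $\mathbf g$, then (20) and $\mathbb E_0e^{\|\mathbf g\|^2/4}=2^{J/2}$. This gives
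$$\Pr[\mathbf z\in\mathcal B]^2\le2^J\iint_{\|\mathbf z-\mathbf z'\|\le1/4}\max\{\beta,\|\mathbf z-\mathbf z'\|/\sqrt2\}^{-J}\,d\Pi\,d\Pi .$$
Let $t$ range over the powers of two in $[\beta,1/4]$. Split the integral into the shells $t/2<\|\mathbf z-\mathbf z'\|\le t$, using the whole ball for the smallest $t$. On each piece the maximum is at least $t/3$. By (18),
$$\Pr[\mathbf z\in\mathcal B]^2\le6^JC_0^\kappa\sum_tt\,e^{\psi(t)},\qquad\psi(t)=(J-\kappa+3)\log\frac1t-(1-4t^2)L .$$
We have $\sum_tt\le1$. Moreover, $\psi$ is convex in $\log t$, so it suffices to bound it at the two endpoints. By (19),
$$\psi(1/4)\le J\log4-\tfrac34(H-2J)\le\big(3-\tfrac34B_1\big)J .$$
At the other endpoint, use $(J-\kappa)\log A=H$ and $4\beta^2L\le4K_1^2J(\log A)/A^2\le J$ to get
$$\psi(\beta)\le H+3\log A-\tfrac J2\log K_1-(H-2J)+J\le\big(9-\tfrac12\log K_1\big)J .$$
Taking $K_1$ and then $B_1$ large enough gives $\Pr[\mathbf z\in\mathcal B]\le e^{-2BJ}\le e^{-B-h/2}$.

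*Case $H<B_1J$.* Take $\beta=1$, so that $(\mathbf P,\mathbf g)$ is independent of $\mathbf z$. By (19), $\beta\le e^{2B_1}/A$. If a ball of radius $t_0/2$ meets the support of $\Pi$, it lies in a ball of radius $t_0$ centered in that support. By (18), (19) and $\kappa-2\ge\kappa/3$, its prior mass is at most
$$\big(C_0e^{1/2}t_0^{1/3}\big)^\kappa e^{-H/2}.$$
This is at most $e^{-B-h/2}$ for small $t_0$. The lemma follows with $K=\max\{K_1,e^{2B_1}\}$. $\blacksquare$

### B. From Utilities to Answers

*Proof of Theorem 1(b):* Apply Lemma 4 with $B=2/\delta$. Let $\varepsilon\in(0,1/2]$ be a small constant, and set
$$r=\varepsilon\min\{1,\eta/\beta\},\qquad\zeta=r\beta .$$
Then $r\ge(\varepsilon/K)\min\{1,A\eta\}$ and $\zeta\le\min\{\varepsilon\eta,1/2\}$. With $\mathbf w_0=(1,0,\dots,0)^{\mathrm T}$ and $\mathbf z\sim\Pi$, take
$$\mathbf w=\sqrt{1-r^2}\,\mathbf w_0+r\mathbf z\in\mathcal W .$$
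An estimator $\hat{\mathbf w}$ defines $\hat{\mathbf z}=(\hat{\mathbf w}-\sqrt{1-r^2}\,\mathbf w_0)/r$. Let
$$E=\{\|\hat{\mathbf w}-\mathbf w\|\le rt_0/2\}=\{\|\hat{\mathbf z}-\mathbf z\|\le t_0/2\}.$$
It suffices to show that $\Pr[E]\le\delta$ on average over $\mathbf z$.

Define the blurred utilities
$$\bar{\mathbf x}=\sqrt{1-r^2}\,\mathbf{Pw}_0+r\gamma\mathbf g,$$
which are a function of $(\mathbf P,\mathbf g)$. For question $i$ comparing $j$ with $k$, put $\bar u_i=\bar x_j-\bar x_k$. Given $\mathbf z$, the variable $\bar u_i$ is $\mathcal N(0,2-2\zeta^2)$. The residual $\mathbf d_i^{\mathrm T}\mathbf w-\bar u_i$ is $\mathcal N(0,2\zeta^2)$ and independent of $\bar u_i$.

*Case $\kappa_o>N\eta/2$.* Let $\bar y_i=\operatorname{sign}(\bar u_i+\sigma e_i)$. It differs from the outlier-free answer with probability
$$\frac1\pi\arcsin\sqrt{\frac{2\zeta^2}{2+\sigma^2}}\le\frac\zeta2 .$$
The expected number of differences is thus at most $\varepsilon\kappa_o$. The outlier rule draws $\boldsymbol\xi$ and turns the answers into $\bar{\mathbf y}$ if its budget allows; otherwise it does nothing. By Markov's inequality, the budget suffices with probability at least $1-\varepsilon$. Since $\bar{\mathbf y}$ can be simulated from $(\mathbf P,\mathbf g)$, Lemma 4 gives $\Pr[E]\le\varepsilon+e^{-B}$. This is at most $\delta$ when $\varepsilon\le\delta/2$.

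*Case $\kappa_o\le N\eta/2$.* We use no outliers. Here (3) gives $\eta^2\le8(h/N)(\sigma+\eta)$. Let $\mathbb P$ be the true joint law of $(\mathbf z,\mathbf P,\mathbf g,\mathbf y)$. Let $\mathbb Q$ have the same law of $(\mathbf z,\mathbf P,\mathbf g)$, with conditionally independent answers satisfying
$$\mathbb Q[y_i=1\mid\mathbf z,\mathbf P,\mathbf g]=\Phi\big(\bar u_i/\sqrt{\sigma^2+2\zeta^2}\big). \tag{21}$$
Under $\mathbb Q$ the answers can be simulated from $(\mathbf P,\mathbf g)$, so $\mathbb Q[E]\le e^{-B-h/2}$. Appendix B shows that the Kullback-Leibler divergence satisfies
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{CN\zeta^2}{\zeta+\sigma}. \tag{22}$$
Since $\zeta\le\varepsilon\eta$, this is at most $C\varepsilon N\eta^2/(\eta+\sigma)\le8C\varepsilon h$. Data processing applied to the indicator of $E$ now gives
$$\mathbb P[E]\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q[E])}\le16C\varepsilon+\frac1B .$$
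This is at most $\delta$ for small $\varepsilon$. $\blacksquare$

## VI. The Required Number of Profiles

If $J\ge H$, then $h=H$ and $A\le e^2$, so $J$ disappears from the rate. A questionnaire made of $N$ disjoint pairs is balanced, with $J=2N$. Theorem 1 therefore gives the following.

**Corollary 1:** *Assume (2) and $H\le J\le2N$. Every balanced questionnaire has minimax error of order*
$$\min\Big\{1,\ \sqrt{\frac{\sigma H}N}+\frac{H+\kappa_o}N\Big\},$$
*which is also the order for $N$ independent profile differences.*

Nearly regular graphs exist whenever $J/2\le N\le\binom J2$, and they are balanced. For $N\ge H$, a pool of $O(H+\sqrt N)$ profiles thus does the work of $2N$ fresh ones.

Now consider smaller pools. Let $p=\lfloor\kappa^a\rfloor$ and $J=\lceil b\kappa\rceil$, with $a>1$ and $b\ge2$ fixed, and compare all pairs. As $\kappa\to\infty$, we have $h=J$ eventually, and
$$A\asymp\kappa^{(a-1)/(b-1)},\qquad \eta\asymp\sqrt{\sigma/\kappa}+1/\kappa+\kappa_o/N .$$
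Theorem 1 holds for every $\delta$, so uniformly consistent estimation is possible exactly when $A\eta\to0$.

**Corollary 2:** *In this regime, with no outliers, the partworths can be estimated consistently, uniformly over $\mathcal W$, if and only if*

- *$b>a$, when $\sigma=0$;*
- *$b>2a-1$, when $\sigma\in(0,1]$ is fixed.*

Here $H\sim(a-1)\kappa\log\kappa$, so the pool is smaller than the compressed sensing count by a factor of order $\log\kappa$.

*Remark 2:* This saving is paid for in robustness. For a generic matrix of differences, the spark condition of [1] preserves identifiability with nearly half of the answers contaminated. With reused profiles, Theorem 1(b) forces an error of order at least $\min\{1,A\kappa_o/N\}$. A small error is then possible only if the fraction of outliers is $O(1/A)$. In the regime of Corollary 2, this fraction is polynomially small in $\kappa$.

## VII. Conclusion & Future Work

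For Gaussian profiles and balanced questionnaires, under (2), the statistical cost of reusing profiles is captured by $A$ and $h$ in (3). The cost is a constant factor when $J\ge\kappa\log(ep/\kappa)$. With fewer profiles it is an explicit power of $p/\kappa$, which additional questions can offset.

Several questions remain. The estimator enumerates supports, and we do not know whether an efficient method can attain the rate when $J\ll H$. For unbalanced questionnaires, such as those with a common base alternative, we have proved only the lower bound. Guarantees that hold for all partworth vectors on a single draw of the profiles would also be of interest, as would adaptive questionnaires and discrete profiles.

## Appendix

### A. Derivation of (18)

Write $\ell=\kappa-1$ and $n=p-1$. Let $S$ and $S'$ be the supports of $\mathbf z$ and $\mathbf z'$. Each index in $S\setminus S'$ contributes at least $1/(4\ell)$ to $\|\mathbf z-\mathbf z'\|^2$. Hence $\|\mathbf z-\mathbf z'\|\le t$ forces $\#(S\setminus S')\le4t^2\ell$. The number of such supports is at most
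$$2^\ell\sum_{i\le4t^2\ell}\binom ni\le2^\ell\Big(\frac n\ell\Big)^{4t^2\ell}\Big(1+\frac\ell n\Big)^n\le(2e)^\ell\Big(\frac n\ell\Big)^{4t^2\ell}.$$
There are $\binom n\ell\ge(n/\ell)^\ell$ supports in all, and $n/\ell\ge p/\kappa$. The probability of such a support is therefore at most $(2e)^\ell e^{-(1-4t^2)L}$.

Given $S$, the unit vectors on $S$ within distance $t$ of $\mathbf z'$ lie in a cap of chordal radius $2t$. The cone over this cap fits in a cylinder of radius $2t$ and height one. The cap thus has relative area at most $\ell(2t)^{\ell-1}$.

The part of the sphere used by $\Pi$ has relative area at least $(\Phi(2)-\Phi(1))^\ell$, since it contains the direction of every vector in $[1,2]^\ell$. Dividing the two areas and multiplying by the bound for the support gives (18).

### B. Derivation of (22)

Let $\mathrm{Ent}$ be the binary entropy function. For $b\ge0$, define
$$\mathcal E(b)=\int\mathrm{Ent}(\Phi(x))\,b\,\phi(bx)\,dx .$$
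This is the conditional entropy of the sign of a centered Gaussian signal plus independent Gaussian noise, given the signal, when the ratio of noise to signal standard deviation is $b$.

Under $\mathbb P$, the right side of (21) is the conditional probability of $y_i=1$ given $\bar u_i$. Under both laws the answers are independent given $(\mathbf z,\mathbf P,\mathbf g)$. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=N[\mathcal E(b_1)-\mathcal E(b_0)],\qquad b_0^2=\frac{\sigma^2}2,\qquad b_1^2=\frac{\sigma^2+2\zeta^2}{2-2\zeta^2}.$$
Since $\phi(b_1x)\le\phi(b_0x)\le\phi(0)$,
$$\mathcal E(b_1)-\mathcal E(b_0)\le(b_1-b_0)\,\phi(0)\int\mathrm{Ent}(\Phi(x))\,dx,$$
and the integral is finite. For $\zeta\le1/2$ and $\sigma\le1$, we have $b_1^2-b_0^2\le2\zeta^2$ and $b_1+b_0\ge(\zeta+\sigma)/\sqrt2$. Thus $b_1-b_0\le2\sqrt2\,\zeta^2/(\zeta+\sigma)$, which proves (22).
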